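\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lema}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{defi}{Definition}[section]
\newtheorem{ex}{Example}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}

\title{\Large\bf Error Bounds for Eigenvalue Constraints and the Weak Constraint
Qualifications of Second-Order Cone and Semidefinite Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract.}
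The weak constraint qualifications (CQs) of conic programming test one gradient for each active eigenvalue, using only eigenvectors of the constraint map near the reference point. One of them underlies a recent convergence theorem for the augmented Lagrangian method (ALM) on programs with second-order cone complementarity constraints (SOCMPCCs). We study these conditions for $C^1$ constraints over finite products of second-order and semidefinite cones. We prove that weak-Robinson's CQ is equivalent to Robinson's CQ, and that weak-nondegeneracy is equivalent to metric regularity of the active eigenvalues. For second-order cones and $C^2$ data, weak-nondegeneracy is ordinary nondegeneracy after a smooth reduction of the cones. Our main theorem shows that the weak constant rank condition gives a local Lipschitz error bound for every system of sign conditions on the active eigenvalues, including nonconvex rank constraints. For $C^2$ data it then gives the second-order necessary condition on the whole critical cone for every multiplier. Weak constant positive linear dependence gives an error bound for the feasible set, and bounded ALM multipliers along subsequences with such a feasible limit. For SOCMPCCs, these limits are K-stationary unless the complementarity multiplier diverges. An example shows that this exception occurs, so the convergence theorem mentioned above does not hold as stated.

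\medskip
\noindent{\bf Keywords.}
Second-order cone programming, semidefinite programming, weak-Robinson's constraint qualification, constant rank, error bound, augmented Lagrangian method, K-stationary point.

\section{Introduction}

Nonlinear second-order cone and semidefinite programs are usually analyzed under nondegeneracy or Robinson's constraint qualification (CQ) \cite{BS}. Both can fail merely because the constraints are redundant. In nonlinear programming, redundancy is handled by the constant rank CQ (CRCQ) of Janin \cite{Janin} and by the constant positive linear dependence condition (CPLD). These give error bounds and convergence of the augmented Lagrangian method (ALM) \cite{AHSS,MS}. CRCQ also gives the second-order necessary condition for every multiplier \cite{AES}.

Andreani, Haeser, Mito and Ram\'irez \cite{AHMR1,AHMR2} carried these ideas to semidefinite programs, and with Silveira \cite{AHMRS1} to second-order cone programs. They treat each eigenvalue as a scalar constraint and follow its eigenvector along sequences. This leads to four conditions: weak-nondegeneracy, weak-Robinson's CQ, weak-CRCQ and weak-CPLD. They proved that each suffices for the external penalty method. For the ALM and for error bounds, they introduced stronger ``sequential'' conditions, which involve the eigenvectors of all small perturbations of the constraint value. For second-order conditions they used a different, facial, constant rank condition \cite{AHMRS2}; see also \cite{CTY}. To our knowledge, it has remained open in general whether weak-Robinson's CQ differs from Robinson's CQ, and whether the weak conditions give error bounds or second-order conditions.

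Recently, Liang, Zhu, Zhang, Lin and Zhu \cite{Liang} used such a condition for mathematical programs with second-order cone complementarity constraints (SOCMPCCs). They observed that safeguarded ALM multipliers differ from pure penalty multipliers by a bounded amount, so that unperturbed eigenvectors should be enough. Their Theorem 3.4 asserts that feasible ALM limits satisfying the SOCMPCC-weak-Robinson's CQ are K-stationary in the sense of Ye and Zhou \cite{YZ}. This raises the question of how much information the eigenvector conditions contain.

Our contributions are the following. The cones are finite products of second-order and semidefinite cones, and the data are $C^1$ unless stated otherwise.
\begin{itemize}
\item Weak-Robinson's CQ is Robinson's CQ (Theorem \ref{t:rob}). Weak-nondegeneracy is metric regularity of the active eigenvalues (Theorem \ref{t:reg}). For second-order cones and $C^2$ data, it is nondegeneracy of a reduced system (Theorem \ref{t:red}). No such reduction exists in general for $3\times3$ matrices.

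\item Weak-CPLD gives a local error bound for the feasible set (Theorem \ref{t:eb}). Our main result is that weak-CRCQ gives one for every system of sign conditions on the active eigenvalues (Theorem \ref{t:main}). The eigenvalues may cross, and the sets may be nonconvex even for affine data. As a consequence, the rank strata are manifolds and, for $C^2$ data, every multiplier at a local minimizer satisfies the second-order necessary condition (Theorem \ref{t:so}).

\item Under weak-CPLD, feasible ALM limits of a conic program are Karush--Kuhn--Tucker (KKT) points. For an SOCMPCC they are K-stationary unless the complementarity multiplier diverges (Theorem \ref{t:alm}). Example \ref{e:bb} shows that this exception is needed and disproves \cite[Theorem 3.4]{Liang}.
\end{itemize}

Section 2 collects definitions and tools. Section 3 treats the two independence conditions, and Section 4 the two constant rank conditions. Section 5 applies the results to the ALM. Section 6 gives examples, and Section 7 concludes.

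\section{Preliminaries}

Let $\E=\E_1\times\cdots\times\E_N$, where each block is of one of two kinds.
\begin{itemize}
\item A \emph{matrix block} is the space $\mathbb S^m$ of symmetric matrices, $m\ge1$, with the trace inner product and the positive semidefinite cone. A \emph{frame} of $X\in\mathbb S^m$ is a list $c_i=u_iu_i^T$, where the $u_i$ form an orthonormal eigenbasis.
\item A \emph{second-order block} is $\R^m$, $m\ge2$, with $\ip xy=2x^Ty$ and the cone $\K^m=\{(x_1,\bar x):x_1\ge\|\bar x\|\}$. The eigenvalues of $x$ are $x_1\mp\|\bar x\|$. A frame is a pair $\frac12(1,\mp w)$ with $\|w\|=1$ and $\bar x=\|\bar x\|w$. We write $\hat x=(x_1,-\bar x)$.
\end{itemize}
Eigenvalues are listed in nondecreasing order within each block. Every frame $c$ of $X\in\E$ is then orthonormal, and $X=\sum_i\lambda_i(X)c_i$. Frames form a compact set, and a limit of frames of $X^k\to X$ is a frame of $X$. The rank of a block is its number of nonzero eigenvalues. We write $\lambda_i'(X;E)$ for the one-sided directional derivative. The derivative of a map $\Phi$ is $D\Phi(z)$, and its adjoint is $\nabla\Phi(z)$.

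\begin{lema}\label{l:pert}
Let $X,E\in\E$ and $\gamma>0$.
\begin{enumerate}
\item[\rm(i)] $\|\lambda(X+E)-\lambda(X)\|\le\|E\|$.
\item[\rm(ii)] Suppose that all nonzero eigenvalues of $X$ have modulus at least $\gamma$, and that $\|E\|\le\gamma/4$. If $\lambda_i(X)=0$, then $|\lambda_i(X+E)-\lambda_i'(X;E)|\le2\|E\|^2/\gamma$.
\item[\rm(iii)] Suppose that $|\lambda_l(X)|\le\phi$ for $l\in J$ and $|\lambda_l(X)|\ge\gamma$ for $l\notin J$. If $c$ is a frame of $X+E$ and $i\in J$, then $|\ip{c_i}X|\le\phi+(\phi+2\|E\|)^2/\gamma$.
\end{enumerate}
\end{lema}
\begin{proof}
In a second-order block, the vector parts of $X$, $E$ and a frame of $X+E$ span at most two dimensions. The map
$(x_1,x_2,x_3)\mapsto\left(\begin{smallmatrix}x_1+x_2&x_3\\x_3&x_1-x_2\end{smallmatrix}\right)$
preserves inner products, eigenvalues and frames. It is therefore enough to treat one matrix block.

Part (i) is the Hoffman--Wielandt inequality \cite{HJ}. For (ii) we use the quadratic residual bound \cite{LiLi}: the ordered eigenvalues of $\left(\begin{smallmatrix}M_1&B\\B^T&M_2\end{smallmatrix}\right)$ and of $\diag(M_1,M_2)$ differ by at most $\|B\|^2/s$, where $s>0$ is the distance between the spectra of $M_1$ and $M_2$. Split $X+E$ along $\ker X$ and its orthogonal complement. Then $s\ge\gamma/2$, and $M_1$ is the compression of $E$ to $\ker X$. The eigenvalues of $M_1$ occupy the positions of the zero eigenvalues of $X$. Replacing $E$ by $tE$ shows that they are the numbers $\lambda_i'(X;E)$, and (ii) follows.

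For (iii), write $c_i=uu^T$. By (i), $\|Xu\|\le|\lambda_i(X+E)|+\|E\|\le\phi+2\|E\|$. Expanding $u$ in an eigenbasis of $X$ gives $|u^TXu|\le\phi+\|Xu\|^2/\gamma$.
\end{proof}

We study the problem
\begin{equation}\label{P}
\min\ f(z)\qquad\text{s.t.}\quad\Phi(z)\in\K:=\K_1\times\cdots\times\K_N,
\end{equation}
where $f:\R^n\to\R$ and $\Phi:\R^n\to\E$ are $C^1$. Each $\K_j$ is the cone of its block, except that a scalar block may have $\K_j=\{0\}$. The eigenvalue indices of these blocks are the \emph{equality indices}. The dual cone is $\K^*$. Fix a feasible point $z^*$ and set
\[
\lambda_i(z):=\lambda_i(\Phi(z)),\qquad \A:=\{i:\lambda_i(z^*)=0\},\qquad \Lambda(z):=(\lambda_i(z))_{i\in\A}.
\]
The map $\Lambda$ takes values in the cone $\W\subset\R^\A$ of vectors that are nondecreasing within each block. For a frame $c$ of $\Phi(z)$, put $a_i(z,c):=\nabla\Phi(z)c_i$. This is $\nabla\lambda_i(z)$ when $\lambda_i(z)$ is simple in its block.

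A coefficient vector $\alpha$ is \emph{admissible} if $\alpha_i\ge0$ except possibly at equality indices. A family $\{a_i\}$ is \emph{positively dependent} if $\sum\alpha_ia_i=0$ for some admissible $\alpha\ne0$. In \emph{every} frame $c$ of $X$, the projection of $-X$ onto $\K^*$ is
\begin{equation}\label{proj}
\Pi_{\K^*}(-X)=\sum_i\alpha_ic_i,\qquad
\alpha_i=\begin{cases}-\lambda_i(X)&\text{at equality indices},\\ \max\{-\lambda_i(X),0\}&\text{otherwise}.\end{cases}
\end{equation}
Its norm is $\dist(X,\K)$, and its negative is the gradient of $\frac12\dist^2(\cdot,\K)$ at $X$.

\begin{defi}[\cite{AHMR1,AHMR2,AHMRS1}]\label{d:cq}
Each condition below requires that every sequence $z^k\to z^*$ has a subsequence, with frames $c^k\to c$ of $\Phi(z^k)$, that has the stated property.
\begin{itemize}
\item \emph{Weak-nondegeneracy}: $\{a_i(z^*,c)\}_{i\in\A}$ is linearly independent.
\item \emph{Weak-Robinson's CQ}: $\{a_i(z^*,c)\}_{i\in\A}$ is not positively dependent.
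\item \emph{Weak-CRCQ}: if $J\subset\A$ and $\{a_i(z^*,c)\}_{i\in J}$ is linearly dependent, then $\{a_i(z^k,c^k)\}_{i\in J}$ is linearly dependent for all large $k$.
\item \emph{Weak-CPLD}: if $J\subset\A$ and $\{a_i(z^*,c)\}_{i\in J}$ is positively dependent, then $\{a_i(z^k,c^k)\}_{i\in J}$ is linearly dependent for all large $k$.
\end{itemize}
\end{defi}

Weak-nondegeneracy implies the other three conditions, and all of them imply weak-CPLD. We first put them in a uniform form. We say that $\beta$ \emph{conforms} to $\alpha$ if $\alpha_i\beta_i>0$ whenever $\beta_i\ne0$.

\begin{lema}\label{l:good}
Under each condition of Definition \ref{d:cq} there is $\kappa>0$ such that, for every $z$ near $z^*$, some frame $c$ of $\Phi(z)$ has the following property, where $a_i=a_i(z,c)$.
\begin{enumerate}
\item[\rm(i)] Under weak-nondegeneracy, $\|\alpha\|_1\le\kappa\|\sum\alpha_ia_i\|$ for all $\alpha\in\R^\A$. Under weak-Robinson's CQ, this holds for admissible $\alpha$.
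\item[\rm(ii)] Under weak-CRCQ, every $\alpha\in\R^\A$ has a conforming $\beta$ with $\sum\beta_ia_i=\sum\alpha_ia_i$ and $\|\beta\|_1\le\kappa\|\sum\alpha_ia_i\|$. Under weak-CPLD, this holds for admissible $\alpha$.
\end{enumerate}
\end{lema}
\begin{proof}
Otherwise there are $z^k\to z^*$ at which every frame fails with $\kappa=k$. Take the subsequence and frames of Definition \ref{d:cq}, and let $\alpha^k$ be a failing vector. In case (i), a cluster point of $\alpha^k/\|\alpha^k\|_1$ gives a forbidden dependence.

In case (ii), Carath\'eodory's lemma gives a conforming $\beta^k$ that represents the same vector and has a linearly independent supporting family. We may assume that its support $J$ is fixed. Since $\|\beta^k\|_1>k\|\sum\beta_i^ka_i(z^k,c^k)\|$, the family $\{a_i(z^*,c)\}_{i\in J}$ is linearly dependent. It is positively dependent if the $\alpha^k$ are admissible. This contradicts the independence at $z^k$.
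\end{proof}

We call such frames \emph{good}. Fix $\delta>0$ and a closed ball $U$ centered at $z^*$ on which $|\lambda_i|<\delta$ for $i\in\A$ and $\lambda_i>2\delta$ for $i\notin\A$. Let $L\ge1$ be a Lipschitz constant of $\Phi$ on $U$. When one of the CQs is assumed, we shrink $U$ so that good frames exist on $U$ and
\begin{equation}\label{osc}
\|D\Phi(z)-D\Phi(z')\|\le1/(2\kappa)\qquad(z,z'\in U).
\end{equation}
Let $U_0$ be the concentric ball with one third of the radius.

A vector $v$ is an \emph{upper gradient} of a function $p$ at $w$ if $v=\nabla\tilde p(w)$ for a $C^1$ function $\tilde p$ with $\tilde p\ge p$ near $w$ and $\tilde p(w)=p(w)$. The next lemma lets us use any frame at a multiple eigenvalue.

\begin{lema}\label{l:upper}
Let $w\in U$, let $c$ be a frame of $\Phi(w)$, and let $\theta\in\W$ with $\|\theta\|_\infty\le\delta$. Then $\sum_{i\in\A}(\lambda_i(w)-\theta_i)a_i(w,c)$ is an upper gradient of $\frac12\|\Lambda(\cdot)-\theta\|^2$ at $w$.
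\end{lema}
\begin{proof}
Define an orthogonal projector $P$ on $\E$ block by block. In a matrix block, $PX=QXQ$, where $Q$ is the sum of the inactive $c_i$ of that block. In a second-order block, $P$ is the identity, the projector onto $\R c_2$, or zero, according as zero, one or two indices are active. Put $T(z)=\sum_{i\in\A}\theta_ic_i+P\Phi(z)$.

For $z$ near $w$, the eigenvalues of $T(z)$ are the $\theta_i$ and numbers larger than $\delta$. Hence $\|\Lambda(z)-\theta\|\le\|\Phi(z)-T(z)\|$ by Lemma \ref{l:pert}(i). Equality holds at $w$, where $\Phi(w)-T(w)=\sum_{i\in\A}(\lambda_i(w)-\theta_i)c_i\in\ker P$. Differentiating $\frac12\|\Phi-T\|^2$ at $w$ gives the claim.
\end{proof}

We also need an observation that goes back to Behling and Iusem \cite{BI}.

\begin{lema}\label{l:man}
Let $\Theta$ be a $C^1$ map with $\Theta(y)=0$ and $\dist(z,\Theta^{-1}(0))\le C\|\Theta(z)\|$ near $y$. Then $\Theta^{-1}(0)$ is a $C^1$ manifold near $y$, with tangent space $\ker D\Theta(y)$ at $y$.
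\end{lema}
\begin{proof}
After a rotation, $\Theta=(\varphi,\psi)$ with $D\varphi(y)$ surjective and $D\psi(y)=0$. Let $z$ be close to $y$ with $\varphi(z)=0$, and let $z'$ be a nearest zero of $\Theta$. Then $\|z-z'\|\le C\|\psi(z)-\psi(z')\|\le\frac12\|z-z'\|$. So $\Theta^{-1}(0)=\varphi^{-1}(0)$ near $y$.
\end{proof}

\section{Weak-Robinson's CQ and weak-nondegeneracy}

\subsection{Characterizations}

Robinson's CQ holds at $z^*$ if and only if $Y=0$ is the only solution of
\begin{equation}\label{rob}
Y\in\K^*,\qquad\ip Y{\Phi(z^*)}=0,\qquad\nabla\Phi(z^*)Y=0;
\end{equation}
see \cite{BS}. Theorem \ref{t:rob} shows that testing only limits of eigenvectors does not weaken this condition.

\begin{thm}\label{t:rob}
Weak-Robinson's CQ holds at $z^*$ if and only if Robinson's CQ holds at $z^*$.
\end{thm}
\begin{proof}
A positive dependence in a frame $c$ of $\Phi(z^*)$ gives the nonzero solution $\sum_{i\in\A}\alpha_ic_i$ of \eqref{rob}. So Robinson's CQ implies the weak one.

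Conversely, assume weak-Robinson's CQ, and let $Y\ne0$ solve \eqref{rob}. Let $E$ equal $Y$ in the equality blocks, and $I$ or $(1,0,\dots,0)$ in the other blocks. Then $\ip YE>0$, and subtracting $tE$ does not change frames. For small $t>0$, let $z_t$ minimize
\[
\dist(\Phi(z)-tE,\K)+\|z-z^*\|/(2\kappa)
\]
over $U$. Comparison with $z^*$ gives $\|z_t-z^*\|\le2\kappa t\|E\|$, so $z_t$ is interior to $U$.

Suppose that the first term is positive at $z_t$. Write its gradient by \eqref{proj} in a good frame of $\Phi(z_t)$. It equals $-\sum_{i\in\A}\alpha_ia_i$ with $\alpha$ admissible and $\|\alpha\|=1$. Its norm is thus at least $1/\kappa$, contrary to minimality. Hence $\Phi(z_t)-tE\in\K$, and by \eqref{rob},
\[
t\ip YE\le\ip Y{\Phi(z_t)-\Phi(z^*)}=o(\|z_t-z^*\|)=o(t).
\]
This is a contradiction.
\end{proof}

In nonlinear programming, linear independence of the active gradients means that the active constraint values can be prescribed freely. Theorem \ref{t:reg} gives weak-nondegeneracy the same meaning for eigenvalues.

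\begin{thm}\label{t:reg}
Weak-nondegeneracy holds at $z^*$ if and only if there is $C>0$ such that
\begin{equation}\label{mr}
\dist(z,\Lambda^{-1}(\theta))\le C\|\Lambda(z)-\theta\|
\end{equation}
for all $z$ near $z^*$ and all $\theta\in\W$ near $0$.
\end{thm}
\begin{proof}
Assume weak-nondegeneracy. Let $w$ minimize $\|\Lambda(\cdot)-\theta\|+\|\cdot-z\|/(2\kappa)$ over $U$. Then $\|w-z\|\le2\kappa\|\Lambda(z)-\theta\|$, so $w$ is interior to $U$. Suppose that $\Lambda(w)\ne\theta$. Lemma \ref{l:upper}, applied with a good frame, shows that $\|\Lambda(\cdot)-\theta\|$ has an upper gradient of norm at least $1/\kappa$ at $w$. This contradicts minimality. So \eqref{mr} holds with $C=2\kappa$.

Conversely, assume \eqref{mr}. First let $z$ be a point near $z^*$ whose active eigenvalues are distinct within each block. Then $\Lambda$ is $C^1$ near $z$. For $\alpha\in\R^\A$ and small $t>0$, there is $z_t$ with $\Lambda(z_t)=\Lambda(z)+t\alpha$ and $\|z_t-z\|\le Ct\|\alpha\|$. Taking the inner product with $\alpha$ and letting $t\to0$ gives
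\begin{equation}\label{unif}
\|\alpha\|\le C\Big\|\sum_{i\in\A}\alpha_ia_i(z,c)\Big\|\qquad(\alpha\in\R^\A).
\end{equation}
Such points are dense near $z^*$ by \eqref{mr}, because the interior of $\W$ is dense in $\W$. Passing to limits of frames, every $z$ near $z^*$ has a frame satisfying \eqref{unif}. Compactness of frames now gives weak-nondegeneracy.
\end{proof}

\subsection{Reduction of second-order cone constraints}

In this subsection every block is scalar or second-order. Let $\mathcal V$ be the set of second-order blocks $\Phi_j=(\Phi_{j1},\bar\Phi_j)$ with $\Phi_j(z^*)=0$. Let $\mathcal B$ be the list of the vectors $\nabla\Phi_{j1}(z^*)$, $j\in\mathcal V$, and the gradients at $z^*$ of the active eigenvalues of the other blocks. Those eigenvalues are simple. Put
\[
R_0:=\operatorname{span}\mathcal B,\qquad R_j:=\operatorname{range}\nabla\bar\Phi_j(z^*)\quad(j\in\mathcal V),
\]
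where gradients of components are ordinary transposed Jacobians. Classical nondegeneracy says that $\mathcal B$ and the columns of all $\nabla\bar\Phi_j(z^*)$, $j\in\mathcal V$, together form a linearly independent family.

Theorem \ref{t:red} shows that the weak condition differs from the classical one only by redundant coordinates.

\begin{thm}\label{t:red}
Let all blocks be scalar or second-order, and let $\Phi$ be $C^s$ with $2\le s\le\infty$. The following are equivalent.
\begin{enumerate}
\item[\rm(a)] Weak-nondegeneracy holds at $z^*$.
\item[\rm(b)] The list $\mathcal B$ is linearly independent and the sum $R_0+\sum_{j\in\mathcal V}R_j$ is direct. For each $j\in\mathcal V$, the set $\bar\Phi_j^{-1}(0)$ is a $C^1$ manifold near $z^*$ of codimension $\dim R_j\ge1$.
\item[\rm(c)] For each $j\in\mathcal V$ there are $r_j\ge1$ and $C^{s-1}$ maps $\Psi_j$ and $Q_j$ near $z^*$ with
\[
\bar\Phi_j(z)=Q_j(z)\Psi_j(z),\qquad Q_j(z)^TQ_j(z)=I_{r_j},
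\]
such that replacing these blocks by $(\Phi_{j1},\Psi_j)\in\K^{r_j+1}$ gives a system that is nondegenerate at $z^*$.
\end{enumerate}
\end{thm}
\begin{proof}
(a)$\Rightarrow$(b). A frame $\frac12(1,\mp w_j)$ of a block $j\in\mathcal V$ contributes the vectors $\nabla\Phi_{j1}\mp\nabla\bar\Phi_jw_j$. So (a) says that, for suitable limit frames along any sequence,
\begin{equation}\label{fam}
\mathcal B\ \text{ and }\ \{\nabla\bar\Phi_j(z^*)w_j\}_{j\in\mathcal V}\ \text{ together are linearly independent.}
\end{equation}
In particular, $\mathcal B$ is independent and $R_j\ne\{0\}$.

Put $B_j=\nabla\bar\Phi_j(z^*)\nabla\bar\Phi_j(z^*)^T$, and let $B_0$ be the orthogonal projector onto $R_0$. If the sum is not direct, then for some $l\in\mathcal V$ the ranges of $B_l$ and $B':=B_0+\sum_{j\in\mathcal V\setminus\{l\}}B_j$ share a nonzero vector. Two positive semidefinite matrices are diagonalized by a common congruence \cite{HJ}. Some diagonal position is then positive in both. This gives $d$ and $t>0$ with $B_ld=tB'd\ne0$.

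Take $z^k=z^*+d/k$. If $B_jd\ne0$, the limit direction $w_j$ must be $D\bar\Phi_j(z^*)d/\|D\bar\Phi_j(z^*)d\|$. Then $B_jd$ is a positive multiple of $\nabla\bar\Phi_j(z^*)w_j$. The relation $B_ld=tB'd$ therefore contradicts \eqref{fam}.

Finally, apply \eqref{mr} with $\theta$ obtained from $\Lambda(z)$ by averaging the two entries of block $j$. This gives $\dist(z,\bar\Phi_j^{-1}(0))\le\sqrt2\,C\|\bar\Phi_j(z)\|$, and Lemma \ref{l:man} applies.

(b)$\Rightarrow$(c). After a rotation, $\bar\Phi_j=(\varphi,\psi)$, where $\varphi$ is a submersion into $\R^{r_j}$, $r_j=\dim R_j$, and $D\psi(z^*)=0$. The manifolds $\bar\Phi_j^{-1}(0)\subset\varphi^{-1}(0)$ have equal dimension, so they agree near $z^*$. Hadamard's lemma gives $\psi=M\varphi$ with $M$ of class $C^{s-1}$, and differentiation gives $M(z^*)=0$. Set
\[
T=(I+M^TM)^{1/2},\qquad\Psi_j=T\varphi,\qquad Q_j=\begin{pmatrix}I\\M\end{pmatrix}T^{-1}.
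\]
The columns of $\nabla\Psi_j(z^*)=\nabla\varphi(z^*)$ form a basis of $R_j$, so the new system is nondegenerate.

(c)$\Rightarrow$(a). The new system is weakly nondegenerate and has the same map $\Lambda$. Apply Theorem \ref{t:reg} to both systems.
\end{proof}

\begin{remark}
For affine constraints the manifold requirement in (b) is automatic. Weak-nondegeneracy is then decided by rank computations at $z^*$ alone.
\end{remark}

\section{Weak constant rank conditions}

\subsection{Error bounds}

We begin by bounding the multipliers of a projection problem, a device known from nonlinear programming \cite{AHSS,MS}.

\begin{lema}\label{l:normal}
Assume either that weak-CPLD holds and $-\Sigma$ is the set of admissible vectors in $\R^\A$, or that weak-CRCQ holds and $\Sigma$ is the set of vectors supported in some $J\subset\A$. Let $Z$ be a closed set containing $z^*$, let $z\in U_0\setminus Z$, and let $y$ be a point of $Z$ nearest to $z$.

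Let $p\ge0$ be a continuous function that, near $y$, vanishes exactly on $Z$. Suppose that at each $w$ near $y$ it has an upper gradient $\sum\alpha_ia_i(w,c)$, where $c$ is good, $\alpha\in\Sigma$, and $\alpha_i\lambda_i(w)\ge0$ for all $i\in\A$. Then there are a frame $c$ of $\Phi(y)$ and $\beta\in\Sigma$ with
\[
\|\beta\|_1\le\kappa,\qquad\|z-y\|\le2\sum_{i\in\A}\beta_i\ip{c_i}{\Phi(z)}.
\]
\end{lema}
\begin{proof}
The point $y$ is interior to $U$. Let $w^\nu$ minimize $\|w-z\|+\|w-y\|^2+\nu p(w)$ over a small closed ball around $y$. The minimum is at most $\|y-z\|$. So every cluster point of $w^\nu$ as $\nu\to\infty$ lies in $Z$, and hence equals $y$. For large $\nu$, minimality gives
\[
\nu\sum\alpha_i^\nu a_i(w^\nu,c^\nu)=\frac{z-w^\nu}{\|z-w^\nu\|}-2(w^\nu-y)\ \longrightarrow\ v:=\frac{z-y}{\|z-y\|}.
\]
Replace $\nu\alpha^\nu$ by a conforming vector as in Lemma \ref{l:good}(ii), and pass to a subsequence. We obtain a frame $c$ of $\Phi(y)$ and $\beta\in\Sigma$ with $\|\beta\|_1\le\kappa$, $\beta_i\lambda_i(y)\ge0$ and $v=\nabla\Phi(y)Y$, where $Y=\sum\beta_ic_i$. By \eqref{osc},
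\[
\|z-y\|=\ip Y{D\Phi(y)(z-y)}\le\ip Y{\Phi(z)-\Phi(y)}+\tfrac12\|z-y\|.
\]
Since $\ip Y{\Phi(y)}=\sum\beta_i\lambda_i(y)\ge0$, the claim follows.
\end{proof}

Theorem \ref{t:eb} shows that the perturbed eigenvectors of the sequential conditions are not needed for an error bound.

\begin{thm}\label{t:eb}
If weak-CPLD holds at $z^*$, then
\[
\dist(z,\Phi^{-1}(\K))\le2\kappa\dist(\Phi(z),\K)\qquad(z\in U_0).
\]
\end{thm}
\begin{proof}
Let $z$ be infeasible. By \eqref{proj}, Lemma \ref{l:normal} applies to $Z=\Phi^{-1}(\K)$ and $p=\frac12\dist^2(\Phi(\cdot),\K)$. The element $Y=\sum\beta_ic_i$ lies in $-\K^*$ and has norm at most $\kappa$. Hence $\ip Y{\Phi(z)}\le\kappa\dist(\Phi(z),\K)$.
\end{proof}

We now state the main result. A \emph{sign system} is a set $S=\prod_{i\in\A}S_i$ in which each $S_i$ is $\R$, $\R_+$, $\R_-$ or $\{0\}$.

\begin{thm}\label{t:main}
If weak-CRCQ holds at $z^*$, then there is $C>0$ such that
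\[
\dist(z,\Lambda^{-1}(S))\le C\dist(\Lambda(z),S)
\]
for every sign system $S$ and all $z$ near $z^*$.
\end{thm}

The proof of Theorem \ref{t:eb} used the convexity of $\K$. Here convexity is lost, and sets of fixed rank have unbounded curvature near points of lower rank. We replace convexity by continuation along a path, and we construct the path by induction over the orders of magnitude of the eigenvalues. For nonempty $J\subset\A$, define
\[
\phi_J(z):=\max_{i\in J}|\lambda_i(z)|,\qquad
\gamma_J(z):=\min\big(\{1\}\cup\{|\lambda_i(z)|:i\notin J\}\big),\qquad
Z_J:=\{z:\phi_J(z)=0\}.
\]
The minimum includes the inactive indices. Put $\epsilon:=\min\{1/2,\,1/(8\kappa L)\}$.

\begin{lema}\label{l:path}
Assume weak-CRCQ. Let $z_t$, $0\le t\le1$, be a continuous path in $U_0$ with $z_0\in Z_J$ and
\begin{equation}\label{sep}
(1+12\kappa L)\,\phi_J(z_t)<\epsilon\,\gamma_J(z_t)\qquad(0<t\le1).
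\end{equation}
Then $\dist(z_1,Z_J)\le6\kappa\,\phi_J(z_1)$.
\end{lema}
\begin{proof}
We omit the index $J$ from $\phi$ and $\gamma$. Fix $\tau>0$, and put $Z=\{z:\phi(z)\le\tau\}$ and $d(z)=\dist(z,Z)$. We first show that, for $z\in U_0$ with $\gamma(z)>0$,
\begin{equation}\label{dich}
\phi(z)+2Ld(z)\le\epsilon\gamma(z)\quad\Longrightarrow\quad d(z)\le6\kappa\phi(z).
\end{equation}
We may assume that $d(z)>0$. Let $y\in Z$ be nearest to $z$. Both $\phi$ and $\gamma$ are $L$-Lipschitz on $U$, so $\phi<\gamma$ near $y$. Let
\[
p(w)=\tfrac12\sum_{i\in J}\max\{|\lambda_i(w)|-\tau,0\}^2 .
\]
For $w$ near $y$, form $\theta$ from $\Lambda(w)$ by projecting the entries indexed by $J$ onto $[-\tau,\tau]$. Because $\phi(w)<\gamma(w)$, the order within each block is preserved, so $\theta\in\W$. Moreover $p\le\frac12\|\Lambda(\cdot)-\theta\|^2$, with equality at $w$. By Lemma \ref{l:upper}, the hypothesis of Lemma \ref{l:normal} holds with $\alpha=\Lambda(w)-\theta$. That lemma and Lemma \ref{l:pert}(iii) give
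\[
d(z)\le2\kappa\Big(\phi(z)+\frac{(\phi(z)+2Ld(z))^2}{\gamma(z)}\Big)
\le2\kappa(1+\epsilon)\phi(z)+4\kappa\epsilon Ld(z)\le3\kappa\phi(z)+\tfrac12d(z).
\]
This proves \eqref{dich}.

The ratio $r(t)=(\phi(z_t)+2Ld(z_t))/\gamma(z_t)$ is continuous on $(0,1]$. Since $\tau>0$, we have $d(z_t)=0$ for small $t$, and then $r(t)<\epsilon$. By \eqref{dich} and \eqref{sep}, $r(t)\le\epsilon$ implies $r(t)<\epsilon$. So $r$ never reaches $\epsilon$, and $d(z_1)\le6\kappa\phi(z_1)$. As $\tau\to0$, the points of $Z$ nearest to $z_1$ have a cluster point in $Z_J$. This completes the proof.
\end{proof}

\begin{lema}\label{l:scale}
Assume weak-CRCQ. Let $\emptyset\ne J\subset\A$ and $z^k\to z^*$, with $\gamma_J(z^k)>0$ and $\phi_J(z^k)/\gamma_J(z^k)\to0$. Then $\dist(z^k,Z_J)\le6\kappa\,\phi_J(z^k)$ for all large $k$.
\end{lema}
\begin{proof}
We use downward induction on $|J|$. If $J=\A$, then $\gamma_J$ is bounded away from zero on $U$. For large $k$, Lemma \ref{l:path} applies to the segment from $z^*$ to $z^k$.

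Let $J\ne\A$, so that $\gamma_k:=\gamma_J(z^k)\to0$. It is enough to prove the bound along a subsequence of any given subsequence. We may thus assume that each ratio $|\lambda_i(z^k)|/\gamma_k$ converges in $[0,\infty]$. Let $J'$ be the set of indices with a finite limit. Some index outside $J$ has limit $1$, so $J\subsetneq J'\subset\A$. Also,
\[
\phi_{J'}(z^k)=O(\gamma_k),\qquad\gamma_{J'}(z^k)/\gamma_k\to\infty .
\]
By induction there are $y^k\in Z_{J'}$ with $\|z^k-y^k\|=O(\gamma_k)$. Then $\gamma_k':=\gamma_{J'}(y^k)$ satisfies $\gamma_k'/\gamma_k\to\infty$. In particular, $J'$ is exactly the set of zero eigenvalues of $X:=\Phi(y^k)$.

Put $E=\Phi(z^k)-X$, so that $\|E\|=O(\gamma_k)$, and let $z_t^k=y^k+t(z^k-y^k)$. All estimates below are uniform in $t\in(0,1]$ as $k\to\infty$. Continuity of $D\Phi$ gives
\[
\Phi(z_t^k)=X+tE+o(t\gamma_k).
\]
For $i\in J'$, Lemma \ref{l:pert}(ii) and the positive homogeneity of $\lambda_i'(X;\cdot)$ give
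\[
|\lambda_i(X+tE)-t\lambda_i(X+E)|\le4t\|E\|^2/\gamma_k'=o(t\gamma_k).
\]
Hence $\lambda_i(z_t^k)=t\lambda_i(z^k)+o(t\gamma_k)$ for $i\in J'$. For $i\notin J'$ and large $k$, we have $|\lambda_i(z_t^k)|\ge\gamma_k'-O(\gamma_k)\ge\gamma_k$. It follows that
\[
\phi_J(z_t^k)=o(t\gamma_k),\qquad\gamma_J(z_t^k)\ge t\gamma_k/2 .
\]
So \eqref{sep} holds for large $k$. Since $y^k\in Z_J$, Lemma \ref{l:path} gives the bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:main}]
There are finitely many sign systems. If the theorem fails, there are thus a fixed $S$ and $z^k\to z^*$ with
\[
\dist(z^k,\Lambda^{-1}(S))>k\tau_k,\qquad\tau_k:=\dist(\Lambda(z^k),S).
\]
Then $0<\tau_k\to0$. Pass to a subsequence on which each $|\lambda_i(z^k)|/\tau_k$ converges in $[0,\infty]$, and let $J\subset\A$ be the set of indices with a finite limit. An eigenvalue that violates its sign condition has modulus at most $\tau_k$. Hence $J\ne\emptyset$, and $\lambda_i(z^k)\in S_i$ for $i\in\A\setminus J$ and large $k$.

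We have $\phi_J(z^k)=O(\tau_k)$ and $\gamma_J(z^k)/\tau_k\to\infty$. Lemma \ref{l:scale} gives $y^k\in Z_J$ with $\|y^k-z^k\|=O(\tau_k)$. For large $k$, a step of this size does not change the sign of any $\lambda_i$ with $i\notin J$. Therefore $\Lambda(y^k)\in S$, a contradiction.
\end{proof}

\begin{cor}\label{c:rank}
Suppose that weak-CRCQ holds at $z^*$.
\begin{enumerate}
\item[\rm(i)] Let $\K'=\{X\in\K:\rank X_j\le r_j\ \text{for all }j\}$ contain $\Phi(z^*)$. Then, near $z^*$,
$\dist(z,\Phi^{-1}(\K'))\le C\dist(\Phi(z),\K')$.
\item[\rm(ii)] Let $y$ be near $z^*$, and let $J=\{i:\lambda_i(y)=0\}$ be nonempty. Then $Z_J$ is a $C^1$ manifold near $y$. Its tangent space at $y$ is $\{d:\lambda_i'(\Phi(y);D\Phi(y)d)=0,\ i\in J\}$.
\end{enumerate}
\end{cor}
\begin{proof}
On $U$, the condition $\Phi(z)\in\K'$ is a sign system $S$. Lemma \ref{l:pert}(i) gives $\dist(\Lambda(z),S)\le\dist(\Phi(z),\K')$, which proves (i).

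For (ii), define a $C^1$ map $\Theta$ near $y$ as follows. In a matrix block, split along $\ker\Phi_j(y)$ and take the Schur complement of the invertible part of $\Phi_j(z)$. In a second-order block, take $\Phi_j(z)$ if both indices lie in $J$, and $\lambda_i(z)$ if only $i$ does. Then $Z_J=\Theta^{-1}(0)$ near $y$, and $\ker D\Theta(y)$ is the stated subspace. Subtracting the Schur complement from its corner restores the rank of $\Phi_j(y)$, so $\|(\lambda_i(z))_{i\in J}\|\le\|\Theta(z)\|$. Theorem \ref{t:main} and Lemma \ref{l:man} now apply.
\end{proof}

\subsection{Second-order optimality conditions}

Let $X=\Phi(z^*)$ and $\mathcal L(z,Y)=f(z)-\ip Y{\Phi(z)}$. A \emph{multiplier} is an element $Y\in\K^*$ with $\ip YX=0$ and $\nabla_z\mathcal L(z^*,Y)=0$. For a direction $d$, put $V=D\Phi(z^*)d$. The direction is \emph{critical} if $\nabla f(z^*)^Td=0$ and $V$ is tangent to $\K$ at $X$. Tangency means that $\lambda_i'(X;V)\ge0$ for $i\in\A$, with equality at the equality indices.

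The usual curvature term \cite{BS} is $\sigma(Y,d)=\sum_j\sigma_j$. With $X_j^\dagger$ the pseudoinverse, it reads in our normalization
\[
\sigma_j=\begin{cases}
2\ip{Y_j}{V_jX_j^\dagger V_j}&\text{in a matrix block},\\
-2(Y_{j1}/X_{j1})\,\hat V_j^TV_j&\text{in a second-order block with }X_j\ne0,\\
0&\text{in a second-order block with }X_j=0 .
\end{cases}
\]
Theorem \ref{t:so} needs neither Robinson's CQ nor strict complementarity.

\begin{thm}\label{t:so}
Let $f$ and $\Phi$ be $C^2$, and let $z^*$ be a local minimizer of \eqref{P} at which weak-CRCQ holds. Then a multiplier exists. For every multiplier $Y$ and every critical direction $d$,
\begin{equation}\label{sonc}
d^T\nabla^2_{zz}\mathcal L(z^*,Y)d+\sigma(Y,d)\ge0,
\end{equation}
and the left-hand side does not depend on $Y$.
\end{thm}
\begin{proof}
By Theorem \ref{t:eb}, $z^*$ locally minimizes $f+\rho\dist(\Phi(\cdot),\K)$ for large $\rho$. The chain rule for a convex function composed with a $C^1$ map gives a multiplier.

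Let $d$ be critical and $J=\{i\in\A:\lambda_i'(X;V)=0\}$. Lemma \ref{l:pert} gives $\lambda_i(z^*+td)=t\lambda_i'(X;V)+O(t^2)$ for $i\in\A$. Apply Theorem \ref{t:main} with $S_i=\{0\}$ for $i\in J$ and $S_i=\R_+$ otherwise. For small $t>0$ we obtain feasible points
\[
z_t=z^*+td+O(t^2),\qquad\lambda_i(z_t)=0\quad(i\in J).
\]
We claim that $\ip Y{\Phi(z_t)}=\frac12t^2\sigma(Y,d)+o(t^2)$ for every multiplier $Y$. The numbers $\ip{Y_j}{V_j}$ are nonnegative and sum to $\nabla f(z^*)^Td=0$, so all of them vanish. Equality blocks and blocks with $Y_j=0$ contribute nothing. Fix any other block, drop its index, and write $M=\Phi(z_t)=X+tV+O(t^2)$.

Case 1: a matrix block. Choose an orthonormal basis in which $X=\diag(D_1,0,0)$ and the compression of $V$ to $\ker X$ is $\diag(D_2,0)$. Here $D_1$ and $D_2$ are positive definite and possibly empty. Then $Y$ is supported in the $(3,3)$ block. Let $M'$ be the leading $2\times2$ block submatrix of $M$, let $B=(M_{31},M_{32})$, and put $\Delta=\diag(I,t^{-1/2}I)$. Since $V_{32}=0$,
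\[
\Delta M'\Delta\to\diag(D_1,D_2),\qquad t^{-1}B\Delta\to(V_{31},0).
\]
Thus $M'$ is invertible. The eigenvalues of $M$ indexed by $J$ vanish, so $\rank M=\rank M'$. Therefore
\[
M_{33}=B(M')^{-1}B^T=t^2V_{31}D_1^{-1}V_{13}+o(t^2),
\]
which gives the claim.

Case 2: a second-order block with $X\ne0$. Then $Y=(Y_1/X_1)\hat X$, and the active index lies in $J$. Hence
\[
0=\hat M^TM=2\hat X^TM+t^2\hat V^TV+o(t^2),
\]
which gives the claim because $\ip YM=2(Y_1/X_1)\hat X^TM$.

Case 3: a second-order block with $X=0$. If $V=0$, both indices lie in $J$ and $M=0$. Otherwise $V$ is a nonzero boundary point, $Y$ is a multiple of $\hat V$, and $\hat M^TM=0$. The last equation reads $2t\hat V^TM+O(t^4)=0$, so $\ip YM=O(t^3)$.

The claim and a Taylor expansion of $\mathcal L(\cdot,Y)$ give
\[
0\le f(z_t)-f(z^*)=\tfrac12t^2\big(d^T\nabla^2_{zz}\mathcal L(z^*,Y)d+\sigma(Y,d)\big)+o(t^2).
\]
The points $z_t$ do not depend on $Y$, so both assertions follow.
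\end{proof}

\begin{remark}
Weak-CRCQ cannot be replaced by Robinson's CQ in Theorems \ref{t:main} and \ref{t:so}. The system $(z_1,z_1+z_2^2)\in\R_+^2$ satisfies Robinson's CQ at $0$, but it has no error bound for $S=\{0\}^2$. For the second-order statement, see the example of Anitescu \cite{Ani}.
\end{remark}

\section{ALM convergence and K-stationarity}

The SOCMPCC of \cite{Liang} is
\[
\min\ f(z)\quad\text{s.t.}\quad g(z)\le0,\ \ h(z)=0,\ \ G_j(z),H_j(z)\in\K^{m_j}\ \text{for all }j,\ \ G(z)^TH(z)=0,
\]
with $C^1$ data and $\K^1=\R_+$. It is problem \eqref{P} for $\Phi=(h,-g,G,H)$, with the extra constraint $q(z):=G(z)^TH(z)\le0$. By \cite{YZ}, a feasible point $z^*$ is K-stationary exactly when
\begin{equation}\label{kkt}
\nabla f(z^*)-\nabla\Phi(z^*)Y+\eta\nabla q(z^*)=0,\qquad Y\in\K^*,\quad\ip Y{\Phi(z^*)}=0,\quad\eta\ge0
\end{equation}
has a solution. We include \eqref{P} itself by allowing $q\equiv0$, in which case \eqref{kkt} is the KKT system.

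With the usual signs of the multipliers, the SOCMPCC-weak-Robinson's CQ of \cite{Liang} is weak-Robinson's CQ for $\Phi$. By Theorem \ref{t:rob}, it is Robinson's CQ for the problem with the constraint $G^TH=0$ deleted. Under any sign convention, it follows from weak-nondegeneracy of $\Phi$.

Up to constants and signs, the ALM of \cite{Liang} computes approximate stationary points $z^k$ of
\[
L_k(z)=f(z)+\tfrac1{2\rho_k}\|\Pi_{\K^*}(\bar Y^k-\rho_k\Phi(z))\|^2+\tfrac1{2\rho_k}\max\{\bar\eta_k+\rho_kq(z),0\}^2 .
\]
Here the safeguarded estimates $\bar Y^k$ and $\bar\eta_k$ are bounded, $\rho_k$ is nondecreasing, and $\nabla L_k(z^k)\to0$. The multiplier updates are
\[
Y^k=\Pi_{\K^*}(\bar Y^k-\rho_k\Phi(z^k)),\qquad\eta_k=\max\{\bar\eta_k+\rho_kq(z^k),0\}.
\]
The argument below holds with or without the factor $2$ in our inner product. If $\rho_k$ stays bounded, every limit point satisfies \eqref{kkt} with no CQ \cite[Theorem 3.3]{Liang}. Theorem \ref{t:alm} treats the other case.

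\begin{thm}\label{t:alm}
Let $\rho_k\to\infty$, and let a subsequence of $\{z^k\}$ converge to a feasible point $z^*$ at which $\Phi$ satisfies weak-CPLD. Then $\|Y^k\|=O(1+\eta_k)$ along this subsequence. Consequently:
\begin{enumerate}
\item[\rm(i)] for problem \eqref{P}, these $Y^k$ are bounded and $z^*$ is a KKT point;
\item[\rm(ii)] for the SOCMPCC, $z^*$ is K-stationary unless $\eta_k\to\infty$ along the subsequence.
\end{enumerate}
\end{thm}
\begin{proof}
Put $R^k=\Pi_{\K^*}(-\Phi(z^k))$. Theorem \ref{t:eb} gives $y^k$ with $\Phi(y^k)\in\K$ and $\|y^k-z^k\|\le C\|R^k\|$. By Moreau's decomposition,
\[
\|R^k\|^2\le\ip{R^k}{\Phi(y^k)-\Phi(z^k)}\le C\|R^k\|\big(\|\nabla\Phi(z^k)R^k\|+o(\|R^k\|)\big).
\]
So $\|R^k\|\le2C\|\nabla\Phi(z^k)R^k\|$ for large $k$. As observed in \cite{Liang}, nonexpansiveness of the projection gives $\|Y^k-\rho_kR^k\|\le\|\bar Y^k\|$. Hence $\|Y^k\|=O(1+\|\nabla\Phi(z^k)Y^k\|)$. The estimate now follows from
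\[
\nabla L_k(z^k)=\nabla f(z^k)-\nabla\Phi(z^k)Y^k+\eta_k\nabla q(z^k)\to0 .
\]
Suppose that $\eta_k$ has a bounded subsequence, as it does when $q\equiv0$. Then $(Y^k,\eta_k)$ converges along a further subsequence. Moreau's decomposition gives $\ip{Y^k}{\Phi(z^k)}=\ip{Y^k}{\bar Y^k-Y^k}/\rho_k\to0$. The limit therefore solves \eqref{kkt}.
\end{proof}

\begin{remark}
For nonlinear programs, the passage from an error bound to bounded ALM multipliers is due to Andreani, Haeser, Prado and Secchin \cite{AHPS}. For vector complementarity constraints under linear independence, an alternative like (ii) appears in \cite{ISU}.
\end{remark}

Theorem \ref{t:K} gives a case in which the weak conditions do imply K-stationarity of local minimizers.

\begin{thm}\label{t:K}
Let $z^*$ be a local minimizer of an SOCMPCC with $C^2$ data, and let $\Phi$ be weakly nondegenerate at $z^*$. If no $G_j(z^*)$ or $H_j(z^*)$ is a nonzero boundary point of its cone, then $z^*$ is K-stationary.
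\end{thm}
\begin{proof}
In each pair $(G_j,H_j)$, either both members vanish at $z^*$, or one vanishes and the other is interior. Call the pairs of the first kind biactive. Reduce the vanishing second-order blocks by Theorem \ref{t:red}(c). Then $h$, the active $g_i$ and the vanishing blocks together form a submersion.

Consider two auxiliary problems, both with $g\le0$ and $h=0$. In the first, the biactive $G_j$ range over their cones and all other vanishing blocks are fixed at zero. In the second, the biactive $H_j$ take this role. Near $z^*$, both feasible sets lie in that of the SOCMPCC. So $z^*$ is a KKT point of both problems. Their multipliers agree, by the submersion property. Thus both multipliers of each biactive pair lie in the reduced cones.

Map the multipliers back to the original blocks by $\diag(1,Q_j(z^*))$. This preserves cone membership and the stationarity equation, and gives $\tilde Y$ with $\nabla f(z^*)=\nabla\Phi(z^*)\tilde Y$. Now add $tH_j(z^*)$ to the multiplier of $G_j$ and $tG_j(z^*)$ to that of $H_j$, for all $j$. This changes $\nabla\Phi(z^*)\tilde Y$ by a positive multiple of $\nabla q(z^*)$. For large $t$ it moves the remaining multipliers into their cones, so \eqref{kkt} holds.
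\end{proof}

\section{Illustrative examples}

The first example shows that Theorems \ref{t:so} and \ref{t:alm} cover problems outside the facial and sequential theories.

\begin{ex}
The constraint $(z_1,z_2,z_2z_3)\in\K^3$ reduces to $(z_1,z_2\sqrt{1+z_3^2})\in\K^2$, so it is weakly nondegenerate at $0$. The rank of its derivative is not constant near $0$. Hence the facial condition of \cite{AHMRS2} fails for the face $\{0\}$.

The constraint $(0,z_1,z_1z_2)\in\K^3$ has frames for which the two vectors $a_i$ are $\pm\nabla(z_1\sqrt{1+z_2^2})$. So weak-CRCQ holds at $0$, while Robinson's CQ fails. For $f=z_2$, the origin is not a KKT point. It is an approximate KKT point, as $z^k=(1/k,0)$ and $Y^k=\frac k2(1,0,1)$ show. The approximate KKT condition therefore cannot exclude it as an ALM limit, but Theorem \ref{t:alm} does.
\end{ex}

The next example shows that Theorem \ref{t:red} does not extend to matrices.

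\begin{ex}
Consider
\[
\Phi(z)=z_1I+\begin{pmatrix}2z_2&2z_3&2z_3\\2z_3&z_3-z_2&0\\2z_3&0&-z_2-z_3\end{pmatrix}\in\mathbb S^3_+ .
\]
Write $(z_2,\sqrt3z_3)=r(\cos t,\sin t)$. The displayed matrix has characteristic polynomial $\lambda^3-3r^2\lambda-2r^3\cos t$. So the eigenvalues of $\Phi(z)$ are
\[
z_1+2r\cos\big((t+2\pi l)/3\big),\qquad l=0,1,2 .
\]
They are distinct when $z_3\ne0$. Their derivatives $\partial_{z_1}$, $\partial_r$ and $r^{-1}\partial_t$ form three orthogonal vectors of lengths $\sqrt3$, $\sqrt6$ and $\sqrt{2/3}$. Thus \eqref{unif} holds on a dense set, and weak-nondegeneracy holds at $0$.

The feasible set is the pointed cone $z_1\ge2r\cos((\pi-|t|)/3)$, $|t|\le\pi$. Its boundary has exactly one nonsmooth ray. A nondegenerate system with this feasible set would make it linearly isomorphic to $\R^3_+$ or $\K^3$. These cones have three such rays and none, respectively.
\end{ex}

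The last two examples concern SOCMPCCs. That K-stationarity is more restrictive than strong stationarity is known from \cite{YZ}. The examples show that it can fail at minimizers and ALM limits under the weak CQs.

\begin{ex}\label{e:bb}
Let $z=(x,s,t)$, let $\varphi$ be a $C^1$ function of $x$, and put
\[
G(z)=(s,1,\varphi(x)),\qquad H(z)=(t,-1,0).
\]
The feasible set is $\{s=t=1,\ \varphi(x)=0\}$. At each feasible point the two active vectors $a_i$ are $\nabla s$ and $\nabla t$. So weak-nondegeneracy holds for every $\varphi$, however degenerate the equation $\varphi(x)=0$ may be.

Take $\varphi(x)=x$ and $f=x+x^2+(s-1)^2+(t-1)^2$. The only feasible point is $z^*=(0,1,1)$. Here $q=st-1$, and the multiplier of $G$ in \eqref{kkt} is a multiple of $(1,-1,0)$. The $x$-component of \eqref{kkt} then reads $1=0$, so $z^*$ is not K-stationary.

Run the ALM of \cite{Liang} without its stopping test, and let $z^k$ be a global minimizer of $L_k$. Then $f(z^k)\le L_k(z^k)\le L_k(z^*)=O(1)$, so the iterates are bounded. Since no K-stationary point exists, $\rho_k\to\infty$. The bound on $L_k(z^k)$ makes every limit point feasible, so $z^k\to z^*$. All hypotheses of \cite[Theorem 3.4]{Liang} hold, and its conclusion fails. By Theorem \ref{t:alm}, $\eta_k\to\infty$.
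\end{ex}

\begin{ex}
Let $G(z)=(z_1,z_2,z_3)$, $H(z)=(1+z_4,1,0)$ and $f(z)=z_3$. The map $\Phi$ is nondegenerate at $0$. Feasibility forces $z_1+z_2=0$ and hence $z_3=0$, so $0$ is a minimizer. But \eqref{kkt} would require $(\eta,\eta,1)\in\K^3$, which is impossible. Together with Example \ref{e:bb}, this shows that Theorem \ref{t:K} can fail for each kind of pair that it excludes.
\end{ex}

\section{Conclusions}

The weak CQs are regularity conditions on the eigenvalues of the constraint map. Weak-Robinson's CQ coincides with Robinson's CQ, and weak-nondegeneracy coincides with metric regularity of the active eigenvalues. Although eigenvalues are nonsmooth, weak-CRCQ keeps the main consequences of the classical constant rank condition. It gives local error bounds for all sign systems, smooth rank strata and, for $C^2$ data, second-order necessary conditions for every multiplier. Weak-CPLD suffices for KKT limits of the safeguarded ALM on conic programs.

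Complementarity also requires the eigenvectors of $G$ and $H$ to be aligned. The weak CQs put no restriction on that requirement. A CQ that guarantees K-stationarity for general SOCMPCCs must therefore involve the relative position of the two frames.

\end{document}
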